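\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ka}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sharp Three-Quarter Power Law for the Mean Error of Memoryless Attitude Control with Rate Commands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust an attitude controller on SO(3) can be, on average over time, without hybrid switching or any other memory. We consider bounded, time-invariant laws that command angular rate, subject to measurement errors and rate disturbances that are both bounded by $\delta$. Performance is the worst long-run mean attitude error over all initial attitudes and all such perturbations. For the globally attractive logarithmic law of Johnson and Beard, this error is $\pi$ for every $\delta>0$. We show that a single memoryless law can keep it below a positive nondecreasing function $\gamma(\delta)$ for all small $\delta$ if and only if $\int_0^1\gamma(\delta)^{-4/3}d\delta<\infty$. In particular, $\delta^{3/4}\log^a(1/\delta)$ is achievable exactly when $a>3/4$. The laws we construct are Lipschitz and globally attractive, but not Lyapunov stable. Their mean error bound persists behind a sufficiently fast first-order rate loop.
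\end{abstract}

\section{Introduction}

Attitude controllers deal with the topology of SO(3) in one of three ways: they give up a small set of initial conditions, they use memory, or they accept a discontinuity. Smooth controllers such as~\cite{Lee2010} take the first route, since continuous feedback cannot be globally asymptotically stabilizing~\cite{Bhat2000}. Their robustness is described by almost global input-to-state stability~\cite{Angeli2004,Angeli2011}, which bounds the error outside a null set of initial conditions that may depend on the disturbance. It gives no bound in the worst case.

Hybrid controllers~\cite{Mayhew2011q,Lee2015,Berkane2017} use memory, in the form of a logic variable with hysteresis. Under perturbations of a small size $\delta$, a robust hybrid law brings every initial attitude near the target, where local exponential stability leaves an error of order $\delta$.

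Johnson and Beard~\cite{Johnson2021} avoid the switching logic by taking the third route. Their laws use the logarithmic error of~\cite{Bullo1995}, are discontinuous at the half turns, and are globally attractive in the absence of noise. It is known, however, that arbitrarily small measurement noise can hold such a law at its discontinuity, and that no memoryless law achieves robust global asymptotic stability~\cite{Mayhew2011q,Mayhew2011t}; see~\cite{Jongeneel2023} for a survey. This obstruction is qualitative. It does not say whether the errors must be persistent or may be rare, and so it leaves open how much of the robustness of hybrid control a better memoryless law could recover.

In this paper, we answer this question for the model behind the hardware controller of~\cite{Johnson2021}, in which angular rate is the input. Let $E(\delta)$ be the worst long-run mean error when the measurement error and the rate disturbance are both at most $\delta$. We prove that every bounded, time-invariant memoryless law, continuous or not, satisfies
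\begin{equation*}
\int_0^1 E(\delta)^{-4/3}\,d\delta<\infty .
\end{equation*}
Hence $E(\delta)/\delta^{3/4}\to\infty$, and the linear bound of hybrid control is out of reach. We then show that this is the only restriction: any positive nondecreasing bound that passes the same integral test is met, for all small $\delta$, by a Lipschitz law that does not depend on $\delta$. To our knowledge, neither a quantitative lower bound of this kind nor a memoryless law on SO(3) with a proven rate for $E(\delta)\to0$ has appeared before.

The exponent has a simple informal explanation. If $E(\delta)\to0$, noise can make the body flip repeatedly, and the controller can only lengthen the wait between flips. Having no memory, it must use the attitude itself as a clock. A ball of radius $\epsilon$ holds about $(\epsilon/\delta)^3$ distinguishable attitudes, so the mean error is about $\epsilon+(\delta/\epsilon)^3$, which is least near $\epsilon=\delta^{3/4}$.

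Several ingredients are classical. The system $\dot\theta=1-\cos\theta$ on the circle is the standard example of global attractivity without stability. Our closing argument is a form of Conley's chain recurrence~\cite{Conley1978}, and short periodic orbits are found by counting in ergodic optimization~\cite{Bressaud2007}. The idea of altering a flow inside a box is that of Wilson's plugs~\cite{Wilson1966}. Our boxes delay trajectories instead of trapping them, and must do so under noise.

\section{Preliminaries}

We use the hat map, the maps $\Exp$ and $\Log$, and the left Jacobian $J_l$ of SO(3) as in~\cite{Johnson2021}, with one value of $\Log$ fixed at each half turn. The rotation angle is $\phi(\R)=\lVert\Log(\R)\rVert\in[0,\pi]$, and $\dist(\mathbf P,\mathbf Q)=\phi(\mathbf P^\top\mathbf Q)$. A curve with $\dot\R=\om^\wedge\R$ has speed $\lVert\om\rVert$ in this metric. The map $\Exp$ is 1-Lipschitz because $\lVert J_l\rVert\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

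A rotation is represented by a nonzero quaternion $q=(q_0,\mathbf q)$, $\mathbf q=(q_1,q_2,q_3)$, which is unique up to a real factor. We have $\sin(\phi/2)=\lVert\mathbf q\rVert/\lVert q\rVert$ and
\begin{equation}
\om=\frac{2}{\lVert q\rVert^2}\left(q_0\dot{\mathbf q}-\dot q_0\mathbf q+\mathbf q\times\dot{\mathbf q}\right).
\label{eq:quat}
\end{equation}
The axis of $\R\ne\I$ is the point $[\mathbf q]$ of the projective plane. For $\{i,j,k\}=\{1,2,3\}$ with $j<k$, chart $i$ is
\begin{equation}
\bxi=(\xi_0,\xi_1,\xi_2)=\left(\sinh^{-1}\frac{q_0}{q_i},\ \frac{q_j}{q_i},\ \frac{q_k}{q_i}\right).
\end{equation}
Define the tube $\T_i(\rho)=\{|\xi_1|\le\rho,\ |\xi_2|\le\rho\}$. Membership in a tube depends only on the axis. As $\xi_0$ runs from $-\infty$ to $\infty$, the body makes one full turn from $\I$ back to $\I$.

Write $\om=\boldsymbol\Phi_i(\bxi)\dot\bxi$ in chart $i$. On $\T_i(2)$,
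\begin{equation}
\phi\asymp e^{-|\xi_0|},\quad
\lVert\boldsymbol\Phi_i\mathbf v\rVert\asymp\phi\lVert\mathbf v\rVert,\quad
\lVert\partial_{\bxi}\boldsymbol\Phi_i\rVert\le C\phi .
\label{eq:chart}
\end{equation}
To see this, take $q_i=1$, so that $\lVert q\rVert^2=\cosh^2\xi_0+\xi_1^2+\xi_2^2$. This gives the first estimate. The vector $q_0\dot{\mathbf q}-\dot q_0\mathbf q$ has components $-\dot\xi_0\cosh\xi_0$ and $\dot\xi_l\sinh\xi_0-\xi_l\dot\xi_0\cosh\xi_0$ for $l=1,2$. The cross product in~\eqref{eq:quat} is orthogonal to it and has norm $\asymp\lVert(\dot\xi_1,\dot\xi_2)\rVert$. Their sum therefore has norm $\asymp\lVert\dot\bxi\rVert\cosh\xi_0$, which gives the second estimate. The third follows by differentiating the same expressions.

\section{Error Dynamics with Noise}

Let $\R$ be the rotation from the desired frame to the body frame, and let $\om$ be the angular velocity error. A \emph{law} is any bounded function $\ka:\text{SO}(3)\to\mathbb R^3$. We study the closed loop
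\begin{subequations}
\label{eq:model}
\begin{gather}
\dot\R=\om^\wedge\R,\qquad \om=\ka(\hat\R)+\mathbf d,\\
\dist(\hat\R,\R)\le\delta,\qquad\lVert\mathbf d\rVert\le\delta,\label{eq:noise}
\end{gather}
\end{subequations}
where $\hat\R$ is the measured attitude error and $\mathbf d$ is the error with which the commanded rate is produced. This is the hardware model of~\cite{Johnson2021}, with perturbations added, for a constant desired attitude. If the desired attitude moves with rate $\om_d$, the feedforward term adds $(\R-\hat\R)\om_d$ to $\mathbf d$. For bounded $\om_d$ our upper bounds then apply with $\delta$ multiplied by a constant.

A \emph{$\delta$-solution} is an absolutely continuous curve that satisfies~\eqref{eq:model} almost everywhere for some measurable $\hat\R$ and $\mathbf d$. Concatenations of $\delta$-solutions are $\delta$-solutions. For $\delta>0$ they exist for every law and every initial attitude, since one may take $\mathbf d=\mathbf 0$ and hold $\hat\R$ constant on short intervals. Define
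\begin{equation}
E(\delta)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T\phi(\R(t))\,dt,
\end{equation}
where the supremum is over all $\delta$-solutions on $[0,\infty)$. The function $E$ is nondecreasing, and we write $E(0^+)$ for its limit at zero.

The rate law of~\cite{Johnson2021} is $\ka=-J_l(\mathbf r)\mathbf K_r\mathbf r$, where $\mathbf r=\Log(\R)$ and $\mathbf K_r$ is symmetric positive definite. The usual chattering argument~\cite{Mayhew2011q} shows that it has $E(\delta)=\pi$ for every $\delta>0$. Let $\mathbf u$ be a unit eigenvector of $\mathbf K_r$, and let $\eta\le\delta/2$ be small. The two measurements $\Exp(\pm(\pi-\eta)\mathbf u)$ produce opposite rates about $\mathbf u$. Alternating quickly between them keeps $\R$ within $\eta$ of $\Exp(\pi\mathbf u)$ forever.

\section{Lower Bound Using Logarithmic Coordinates}

Fix a law $\ka$ and let $h=1/(1+\sup\lVert\ka\rVert)$. For $\delta\le1$, a $\delta$-solution moves a distance of at most $1$ in time $h$.

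\begin{lemma}
\label{lem:bend}
Let $\R$ be a $\delta$-solution on $[0,T]$ with $T\ge h$. Either endpoint can be moved to any attitude within distance $\eta$, keeping the other endpoint fixed, so that the new curve is a $(\delta+\eta/h)$-solution within $\eta$ of $\R(t)$ at each time.
\end{lemma}
\begin{proof}
Write the new final point as $\R(T)\Exp(\mathbf v)$ with $\lVert\mathbf v\rVert\le\eta$. The curve $\R(t)\Exp(t\mathbf v/T)$ is within $\eta$ of $\R(t)$ and has angular velocity $\om+\R\mathbf v/T$. With the same measurement $\hat\R$, the measurement error grows by at most $\eta\le\eta/h$, and the disturbance by at most $\eta/h$. For the initial point, use $\R(t)\Exp((1-t/T)\mathbf v)$.
\end{proof}

\begin{lemma}
\label{lem:loop}
If $E(0^+)=0$, then for every $\delta>0$ and every attitude $\mathbf P$ there is a periodic $\delta$-solution through $\I$ and $\mathbf P$.
\end{lemma}
\begin{proof}
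Let $\eta>0$, and divide $\mathbb R$ at the multiples of $\eta h$. Starting from $\R(0)=\mathbf P$, integrate forward and backward with $\mathbf d=\mathbf 0$, holding $\hat\R$ on each interval at the value of $\R$ at the end nearer to $t=0$. This gives an $\eta$-solution on $\mathbb R$.

By compactness, two of the points $\R(1),\R(2),\dots$ are within $\eta$ of each other. Lemma~\ref{lem:bend} closes the arc between them into a periodic solution, whose mean error is at most $E(\eta+\eta/h)$. Therefore, for some $t_+\ge1$,
\begin{equation*}
\phi(\R(t_+))\le\eta'\triangleq E(\eta+\eta/h)+\eta .
\end{equation*}
The same argument gives such a time $t_-\le-1$. Apply Lemma~\ref{lem:bend} on $[t_-,0]$ and $[0,t_+]$ to move the outer endpoints to $\I$. The result is a closed $(\eta+\eta'/h)$-solution through $\I$ and $\mathbf P$, and $\eta+\eta'/h\to0$ as $\eta\to0$.
\end{proof}

Thus a law with $E(0^+)=0$ can be made to flip by arbitrarily small perturbations. We next shorten such a flip at every noise level simultaneously.

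\begin{theorem}
\label{thm:lower}
For the model~\eqref{eq:model}, every law satisfies
\begin{equation}
\int_0^1E(\delta)^{-4/3}\,d\delta<\infty .
\label{eq:lower}
\end{equation}
In particular, $E(\delta)/\delta^{3/4}\to\infty$ as $\delta\to0$.
\end{theorem}
\begin{proof}
The last claim follows from~\eqref{eq:lower}, because $\delta E(\delta)^{-4/3}\le\int_0^\delta E^{-4/3}$. If $E(0^+)>0$ then~\eqref{eq:lower} is immediate, so assume that $E(0^+)=0$. Let $\eta_j=2^{-j}$ and fix an integer $j_*\ge0$. By Lemma~\ref{lem:loop} there is a periodic $\eta_{j_*}$-solution through $\I$ with $\phi(\R(0))=\pi$. Its period is at least $2\pi h$, and we regard time as a circle. All constants below are independent of $j_*$.

We first cut this solution into arcs. Mark the time $0$. Then, for as long as possible, mark a time that minimizes $\phi$ among those at distance at least $h$ from all earlier marks. The marks divide the solution into arcs whose durations lie in $[h,2h]$. Call $\int\phi\,dt$ over an arc its cost.

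Given a time $t$ in an arc, consider the earliest mark at distance less than $h$ from $t$. It is an endpoint of that arc. If it is the mark $0$, then $\phi(\R(t))\ge\pi-1$. Otherwise $t$ was a candidate when that mark was chosen, so $\phi(\R(t))$ is at least the angle at the mark. In either case,
\begin{equation}
\text{cost of an arc}\ \ge\ \frac h2\,\min(\text{angles at its endpoints}).
\label{eq:arc}
\end{equation}
The arc that starts at time $0$, which we call the first arc, has cost at least $h$.

For $0\le j\le j_*$, partition $\mathbb R^3$ into half-open dyadic cubes of side $\eta_j$. Regard each arc as a directed edge between the cubes that contain the logarithms of its endpoints. The arcs form a closed walk, and a closed walk through an edge contains a simple directed cycle through that edge, possibly a self-loop. A cycle at level $j$ is a closed walk at level $j-1$. Working down from $j_*$, we obtain sets of arcs
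\begin{equation*}
A_0\subseteq A_1\subseteq\dots\subseteq A_{j_*},
\end{equation*}
all containing the first arc, such that $A_j$ is a simple cycle at level $j$. Let $n_j=|A_j|$, and let $S_j\ge h$ be the total cost of $A_j$.

Along $A_j$, each arc ends within $2\eta_j$ of the start of the next. Lemma~\ref{lem:bend} joins these arcs into a periodic $(3\eta_j/h)$-solution of period at most $2hn_j$, changing $\phi$ by at most $2\eta_j$. Hence
\begin{equation}
\bar E_j\triangleq E(3\eta_j/h)+2\eta_j\ \ge\ \frac{S_j}{2hn_j}.
\label{eq:mean}
\end{equation}

On the other hand, a long simple cycle is costly. Let $B_j=A_j\setminus A_{j-1}$, with $A_{-1}=\emptyset$, and let $b_j=|B_j|$. The initial points of the arcs in $B_j$ lie in distinct cubes of level $j$, and so do their final points. Suppose that $b_j\ge512$, and let $\rho=\eta_jb_j^{1/3}/8$. The ball of radius $\rho$ about the origin meets at most $(2\rho/\eta_j+2)^3\le b_j/8$ cubes. At least half of the arcs in $B_j$ therefore have both endpoints outside this ball, and~\eqref{eq:arc} shows that $B_j$ costs at least $h\eta_jb_j^{4/3}/32$. The sets $B_j$ are disjoint, so, allowing for the levels with $b_j<512$,
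\begin{equation}
\sum_{i\le j}\eta_ib_i^{4/3}\le\frac{32S_j}{h}+512^{4/3}\sum_{i\ge0}\eta_i\le\frac{CS_j}{h}.
\label{eq:pack}
\end{equation}

Note that $\eta_j^{3/4}n_j=\sum_{i\le j}2^{-3(j-i)/4}\,\eta_i^{3/4}b_i$. Convolution with a summable sequence is bounded on $\ell^{4/3}$, so~\eqref{eq:pack} and~\eqref{eq:mean} give
\begin{equation*}
U_j\triangleq\sum_{i\le j}\eta_in_i^{4/3}\le\frac{CS_j}{h}\le Cn_j\bar E_j .
\end{equation*}
With $U_{-1}=0$, it follows that
\begin{equation*}
\begin{split}
\sum_{j=0}^{j_*}\eta_j\bar E_j^{-4/3}&\le C\sum_{j=0}^{j_*}\frac{U_j-U_{j-1}}{U_j^{4/3}}\\
&\le C\left(U_0^{-1/3}+\int_{U_0}^\infty u^{-4/3}du\right)\le4C,
\end{split}
\end{equation*}
since $U_0\ge1$. The numbers $\bar E_j$ do not depend on $j_*$, so the infinite series converges. In particular $\bar E_j\ge c\eta_j^{3/4}$, and thus $E(3\eta_j/h)\ge\bar E_j/2$ for large $j$. For these $j$, the integral of $E^{-4/3}$ over $[3\eta_j/h,6\eta_j/h]$ is at most $(3\eta_j/h)(\bar E_j/2)^{-4/3}$. Summing over $j$, and noting that $E$ is positive and nondecreasing, we obtain~\eqref{eq:lower}.
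\end{proof}

\section{Controller Architecture}
\label{sec:arch}

The controller that matches Theorem~\ref{thm:lower} has two parts. A base field moves the axis toward a coordinate axis and turns the body about it in a fixed sense. Delay fields, placed along the three tubes, force a trajectory that stays in a tube through long, thin pipes.

The design parameter is a function $N:(0,\pi]\to[1,\infty)$ such that
\begin{equation}
\begin{gathered}
N\ \text{is nonincreasing},\quad \phi N(\phi)\ \text{is nondecreasing},\\
\int_0^\pi N(\phi)^3\,d\phi<\infty .
\end{gathered}
\label{eq:N}
\end{equation}
The first two conditions make $\log N$ a 1-Lipschitz function of $\log\phi$. Let $w(\phi)=\phi/N(\phi)$ and $w(0)=0$. Up to constants, $w(\phi)$ will be both the width of the pipes and the commanded speed at angle $\phi$. From here on, constants may depend on $N$, but not on $\delta$, the solution, or the integers $M$ and $n$ introduced below. We fix $\mu=1/100$.

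\subsection{Base Field}

In chart $i$, define
\begin{equation}
\mathbf F_i(\bxi)=\big(1,\ \mu(i-j)\xi_1,\ \mu(i-k)\xi_2\big),
\end{equation}
and let $\sigma_1=\sgn(i-j)$ and $\sigma_2=\sgn(i-k)$. All three fields move the axis in the same way, namely by the flow
\begin{equation}
[\mathbf q]\mapsto[e^{-\mu s}q_1:e^{-2\mu s}q_2:e^{-3\mu s}q_3].
\label{eq:axis}
\end{equation}
This is also how the rate law of~\cite{Johnson2021} moves the axis when $\mathbf K_r=\mu\,\text{diag}(1,2,3)$. Tube 1 attracts, tube 2 is a saddle, and tube 3 repels. Noise can keep a trajectory in any of them, so the delay must work for all three sign patterns.

\subsection{Delay Field}

Let $M\ge1$ be an integer, $H=40M+20$, and $x_m=40m+10$ for $m=0,\dots,M-1$. In the $(a,b)$-plane, take the square wave that has $b=H$ for $x_m<a<x_m+20$ and $b=0$ for all other $a$. Fill in its vertical segments and round each corner with a quarter circle of radius $2$. Call the resulting curve $\Gamma$.

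Let $\sat$ denote truncation to $[-1,1]$. Let $D(a,b)$ be the signed distance to $\Gamma$, positive on the upper side, truncated in the same way. On $\{|D|<1\}$ the gradient $\nabla D$ is a unit vector and is Lipschitz uniformly in $M$. There $\mathbf t=(\partial_bD,-\partial_aD)$ is the forward unit tangent of $\Gamma$ at the nearest point. Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$. For $\sigma\in\{-1,0,1\}$, define
\begin{equation}
\begin{split}
\mathbf G_\sigma(a,b)={}&\beta(D)\,(\mathbf t+\sigma\mu D\nabla D)\\
&+(1-\beta(D))\,(1,\ \sigma\mu\,\sat\,b).
\end{split}
\end{equation}
Then $\nabla D\cdot\mathbf G_\sigma=\sigma\mu D$ where $|D|\le1/2$. If $a\le5$, $a\ge40M-5$, or $|b|\ge H+1$, then $D=\sat\,b$ and $\mathbf G_\sigma=(1,\sigma\mu\,\sat\,b)$.

The delay field on $\mathbb R^3$ follows $\Gamma$ in the $(x,y)$-plane, and follows a second copy of $\Gamma$ in the $(y,z)$-plane along each rising segment of the first:
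\begin{equation}
\begin{split}
\mathbf X_M={}&\big(\mathbf G_{\sigma_1}(x,y),\ \sigma_2\mu\,\sat\,z\big)\\
&+\sum_{m=0}^{M-1}\beta(x-x_m)\,\big(0,\ \boldsymbol\Delta(y,z)\big),
\end{split}
\label{eq:X}
\end{equation}
where $\boldsymbol\Delta(y,z)=\mathbf G_{\sigma_2}(y-10,z)-(1,\sigma_2\mu\,\sat\,z)$. The sum vanishes outside the \emph{shafts}
\begin{equation*}
|x-x_m|\le1,\qquad 10\le y\le H-10,
\end{equation*}
and in shaft $m$ we have $D(x,y)=x_m-x$. The field $\mathbf X_M$ is bounded and Lipschitz uniformly in $M$.

\subsection{Control Law}

Let $\ell=30/\mu$ and $L=3\ell+1$. For $n\in\mathbb Z$, \emph{cell} $n$ of tube $i$ is the part of $\T_i(1/2)$ where $|\xi_0-2Ln|\le L$. Set
\begin{equation*}
\phi_n=e^{-2L|n|},\quad M_n=\lceil N(\phi_n)\rceil,\quad\lambda_n=1000M_n .
\end{equation*}
By~\eqref{eq:chart} and~\eqref{eq:N}, $\phi\asymp\phi_n$ and $N(\phi)\asymp M_n$ on cell $n$.

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $[1-L,L-1]\times[-1/5,1/5]^2$ and is supported in $(-L,L)\times(-1/4,1/4)^2$. With $\bxi^n=\bxi-(2Ln,0,0)$, let
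\begin{equation}
\mathbf Y_i=\mathbf F_i+\sum_{n\in\mathbb Z}\chi(\bxi^n)\big(\mathbf X_{M_n}(\lambda_n\bxi^n)-\mathbf F_i\big).
\end{equation}
Finally, let $\psi_1,\psi_2,\psi_3$ be a smooth partition of unity that depends only on the axis, with $\psi_i$ supported in the interior of $\T_i(2)$. Necessarily $\psi_i=1$ on $\T_i(1/2)$. The control law is
\begin{equation}
\ka(\R)=\frac1{N(\phi)}\sum_{i=1}^3\psi_i\,\boldsymbol\Phi_i\mathbf Y_i,\qquad\ka(\I)=\mathbf 0 .
\label{eq:law}
\end{equation}

\begin{lemma}
\label{lem:lip}
The law~\eqref{eq:law} satisfies $\lVert\ka\rVert\le Cw(\phi)$ and is Lipschitz on SO(3).
\end{lemma}
\begin{proof}
The fields $\mathbf Y_i$ are bounded on $\T_i(2)$, so the first claim follows from~\eqref{eq:chart}. In chart $i$, the derivative of $\mathbf Y_i$ is at most $CN(\phi)$, those of $\psi_i$ and $\log N(\phi)$ are at most $C$, and that of $\boldsymbol\Phi_i$ is at most $C\phi$. Each term of~\eqref{eq:law} therefore has chart derivative at most $C\phi$ almost everywhere. By~\eqref{eq:chart}, this is a uniform bound in the metric of SO(3). Since $\ka$ is locally Lipschitz away from $\I$ and continuous at $\I$, it is Lipschitz.
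\end{proof}

We denote the Lipschitz constant by $\Lambda$.

\section{Mean Error of the Closed Loop}

Call a curve that avoids $\I$ \emph{admissible} if, almost everywhere,
\begin{equation}
\lVert\om-\ka(\R)\rVert\le c_0\,w(\phi).
\label{eq:adm}
\end{equation}
Along such a curve define a new time by $ds=dt/N(\phi)$, and let a prime denote $d/ds$. By~\eqref{eq:chart}, the perturbation in~\eqref{eq:adm} changes $\bxi'$ by at most $\nu\triangleq Cc_0$ on each $\T_i(2)$. In particular,
\begin{equation}
\lVert\bxi'-\mathbf Y_i(\bxi)\rVert\le\nu\quad\text{on }\T_i(1/2).
\end{equation}
We take $c_0\le1$ so small that $\nu\le\mu/20$, and reduce it once more in Lemma~\ref{lem:global}.

Since $\lambda_n/10\ge H+1$ for $M=M_n$, the component of $\mathbf X_{M_n}$ along $\xi_l$ equals $\sigma_l\mu\,\sgn\,\xi_l$ wherever $|\xi_l|\ge1/10$, for $l=1,2$. The component of $\mathbf F_i$ has the same sign there and magnitude at least $\mu/10$. Thus, throughout $\T_i(1/2)$,
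\begin{equation}
\sigma_l\,|\xi_l|'\ge\mu/20\quad\text{whenever }|\xi_l|\ge1/10 .
\label{eq:push}
\end{equation}

\begin{lemma}
\label{lem:cell}
An admissible curve in $\T_i(1/2)$ passes between cells only in the direction of increasing $n$, and spends a time $t$ of at most $CM_n^3$ in cell $n$. If it crosses cell $n$ from one end to the other, it spends a time of at least $cM_n^3$ there.
\end{lemma}
\begin{proof}
Near the ends of a cell $\chi=0$ and $\xi_0'\ge1-\nu$, which gives the first claim. Inside cell $n$, write $M=M_n$ and $\lambda=\lambda_n$. Use the coordinates $(x,y,z)=\lambda\bxi^n$ and the time $\theta=\lambda s$, in which the velocity is still $\bxi'$. Since $dt/d\theta=N(\phi)/\lambda\asymp1$, it suffices to estimate the elapsed $\theta$.

Let $\mathbf W$ be the field obtained from $\mathbf Y_i$ by deleting all terms with a factor $\mu$. The velocity is within $4\mu+\nu\le1/20$ of $\mathbf W$. The corresponding part of $\mathbf X_M$ is $(\mathbf G_0(x,y),0)$ outside the shafts, and is
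\begin{equation*}
(1-\beta(x-x_m))\,(1,0,0)+\beta(x-x_m)\,\big(0,\mathbf G_0(y-10,z)\big)
\end{equation*}
in shaft $m$. Now $\mathbf t$ has a nonnegative first component. Its second component vanishes unless $|a-20p-10|\le2$ for an integer $p$, in which case it has the weak sign $(-1)^p$. At each point $\mathbf W$ is therefore a convex combination of unit vectors in one closed orthant. Hence the speed is at most $2$, and for all integers $p$ and $r$:
\begin{enumerate}
\item[(i)] $W_x\ge0$ and $W_x+|W_y|+|W_z|\ge1$;
\item[(ii)] $(-1)^pW_y\ge0$ on the slab $20p\le x\le20p+20$, and $\mathbf W=(1,0,0)$ near its two faces;
\item[(iii)] $(-1)^rW_z\ge0$ where $20r-5\le y-10\le20r+25$.
\end{enumerate}

We first prove the upper bound. By (ii), the curve enters each slab at most once. In slab $p$, let
\begin{equation*}
f=(-1)^p(y-10)+(x-20p)/4 .
\end{equation*}
Where $f\in20\mathbb Z$, the number $y-10$ is within $5$ of $20\mathbb Z$, so (iii) gives $W_z=0$. Then $\nabla f\cdot\mathbf W\ge1/4$ by (i) and (ii), and these levels of $f$ can only be crossed upward. Between two consecutive levels, $y-10$ lies in one of the intervals in (iii). There the function $x+(-1)^py+(-1)^rz$ increases at a rate of at least $1-\sqrt3/20$, while its range has length at most $50+\lambda$. Each such layer thus takes time at most $C\lambda$. There are at most $C\lambda$ layers in a slab and $C\lambda$ slabs in the cell, for a total of at most $C\lambda^3$.

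Now suppose that the curve crosses the whole cell. We claim that
\begin{equation}
|\xi_1|,|\xi_2|<1/10\quad\text{whenever }|\xi_0-2Ln|\le2\ell+1 .
\label{eq:near}
\end{equation}
At such a moment, at least $\ell/2$ units of $s$ remain in the cell in both directions of time. If $|\xi_l|\ge1/10$, follow the curve forward when $\sigma_l=1$ and backward when $\sigma_l=-1$. By~\eqref{eq:push}, $|\xi_l|$ grows by at least $\mu\ell/40=3/4$, which is impossible in $\T_i(1/2)$. This proves~\eqref{eq:near}, and $\chi=1$ at all such moments.

Next, consider a moment at which $|\xi_0-2Ln|=\ell+1$. For $\ell/2$ units of $s$ on either side we have $1\le|\xi_0-2Ln|\le2\ell+1$, so the field is $(1,\sigma_1\mu\,\sat\,y,\sigma_2\mu\,\sat\,z)$. If $|y|\ge1/4$ or $|z|\ge1/4$, the corresponding $|\xi_l|$ grows at a rate of at least $\mu/4-\nu\ge\mu/20$ in one direction of time, and we get the same contradiction. Hence there is a portion of the curve, running from $x=-\lambda(\ell+1)$ to $x=\lambda(\ell+1)$, on which the field is $\mathbf X_M$ and at both ends of which $|y|,|z|<1/4$.

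On this portion let $D_1=D(x,y)$. The sum in~\eqref{eq:X} has no $x$-component, and $D_1$ depends only on $x$ in a shaft. Therefore
\begin{equation}
\left|\frac{dD_1}{d\theta}-\sigma_1\mu D_1\right|\le\nu\quad\text{when }|D_1|\le1/2 .
\label{eq:D}
\end{equation}
Since $\nu<\mu/4$, the function $|D_1|$ is strictly monotone near the level $1/4$, in a direction fixed by $\sigma_1$. It is below this level at both ends, so $|D_1|<1/4$ throughout.

Let $D_2=D(y-10,z)$ in the shafts and $D_2=\sat\,z$ elsewhere. The two expressions agree near the ends of a shaft, and the curve cannot cross the side of a shaft, where $|D_1|=1$. So $D_2$ is absolutely continuous along the curve. While the curve is in a shaft, the last two components of $\mathbf X_M$ are exactly $\mathbf G_{\sigma_2}(y-10,z)$. Thus~\eqref{eq:D} also holds for $D_2$ and $\sigma_2$, and $|D_2|<1/4$ throughout.

A planar path in $\{|D|<1/4\}$ from $a\le0$ to $a\ge40M$ climbs each of the $M$ rising segments of $\Gamma$ from height $10$ to height $H-10$, because its nearest point on $\Gamma$ moves continuously. Applied to $(x,y)$, this shows that the curve passes through all $M$ shafts. Applied to $(y-10,z)$ in each shaft, it shows that $z$ makes $M^2$ separate climbs of height $40M$. At a speed of at most $2$, this takes at least $20M^3$ units of $\theta$.
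\end{proof}

\begin{lemma}
\label{lem:global}
If $c_0$ is small enough, there are constants $C_1$, $C_2$, and $c_1>0$ with the following properties. Every admissible curve has $\int\phi\,dt\le C_1$. For every $\epsilon>0$, an admissible curve from $\phi\ge C_2\epsilon$ to $\phi=\epsilon$ lasts at least $c_1N(\epsilon)^3$.
\end{lemma}
\begin{proof}
A \emph{visit} to tube $i$ begins when the curve is in $\T_i(1/3)$ and ends when it next reaches the boundary of $\T_i(1/2)$. Call the remaining intervals \emph{transfers}. A transfer avoids the sets $\T_i(1/4)$, which contain all the delay fields. During a transfer the axis therefore follows~\eqref{eq:axis} up to a velocity error of order $\nu$.

Every orbit of~\eqref{eq:axis} converges to a coordinate axis. By compactness of the projective plane, there is an $s_0$ such that every orbit meets the interior of some $\T_i(1/4)$ by time $s_0$. If $\nu$ is small, Gr\"onwall's inequality shows that no transfer lasts more than $s_0$ units of $s$.

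By~\eqref{eq:push}, a visit to tube $i$ can end only at a face $|\xi_l|=1/2$ with $\sigma_l=1$. At that moment $|q_j|\ge|q_i|/2$ for some $j<i$, and $|q_m|\le|q_i|/2$ for all $m>i$. The flow~\eqref{eq:axis} preserves these inequalities, so its orbit from this point avoids the interior of $\T_m(1/2)$ for every $m\ge i$. If $\nu$ is small, Gr\"onwall's inequality on $[0,s_0]$ keeps the transfer out of $\T_m(1/3)$ for these $m$. Successive visits thus have decreasing indices, and no visit to tube 1 ends. There are at most three visits and three transfers.

A transfer contributes $\int\phi N(\phi)\,ds\le s_0\pi N(\pi)$ to $\int\phi\,dt$. By Lemma~\ref{lem:cell}, a visit contributes at most
\begin{equation*}
C\sum_{n\in\mathbb Z}\phi_nN(\phi_n)^3\le C\int_0^\pi N(\phi)^3d\phi,
\end{equation*}
because $\phi_n$ decays geometrically in $|n|$ and $N$ is nonincreasing. This proves the first property.

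For the second, restrict the curve to a portion that runs from $\phi=C_2\epsilon$ to $\phi=\epsilon$ and stays between these values. Lemma~\ref{lem:lip} and~\eqref{eq:adm} give $|(\log\phi)'|\le C$, so the transfers change $\log\phi$ by a bounded amount. If $C_2$ is large, \eqref{eq:chart} shows that $\xi_0$ changes by more than $4L$ during one of the visits. That visit crosses a whole cell, on which $M_n\asymp N(\phi)\ge N(\epsilon)/C_2$. Lemma~\ref{lem:cell} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\gamma:(0,1]\to(0,\infty)$ be nondecreasing. For the model~\eqref{eq:model}, there is a law with $E(\delta)\le\gamma(\delta)$ for all sufficiently small $\delta>0$ if and only if
\begin{equation}
\int_0^1\gamma(\delta)^{-4/3}\,d\delta<\infty .
\label{eq:test}
\end{equation}
In that case the law can be chosen to be Lipschitz, with all noise-free solutions converging to $\I$, and with constants $C_1$ and $\delta_0>0$ such that every $\delta$-solution with $0<\delta\le\delta_0$ satisfies
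\begin{equation}
\int_0^T\phi(\R(t))\,dt\le C_1+\gamma(\delta)\,T\quad\text{for all }T\ge0 .
\label{eq:finite}
\end{equation}
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:lower}. Assume~\eqref{eq:test}. To make room for constants, let $\Psi(\delta)=\int_0^\delta\gamma^{-4/3}$ and $\gamma_1=\gamma\Psi^{3/8}$. Then $\gamma_1$ is nondecreasing, $\gamma_1/\gamma\to0$ as $\delta\to0$, and $\int_0^1\gamma_1^{-4/3}=2\Psi(1)^{1/2}$ is finite.

Let $g=\max(1,1/\gamma_1)$ on $(0,1]$ and $g=1$ on $(1,\pi]$, and set
\begin{equation*}
\bar g(v)=\frac1v\int_0^vg(u)\,du .
\end{equation*}
Then $\bar g\ge g$, the function $\bar g$ is nonincreasing, and $v\bar g(v)$ is nondecreasing. Hardy's inequality $\lVert\bar g\rVert_{4/3}\le4\lVert g\rVert_{4/3}$ shows that $\bar g^{4/3}$ is integrable. The map
\begin{equation*}
v\mapsto\phi=v\,\bar g(v)^{1/3}=v^{2/3}\,(v\bar g(v))^{1/3}
\end{equation*}
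is continuous and strictly increasing, and its range contains $(0,\pi]$. Define $N(\phi)=\bar g(v)^{1/3}$, so that $w(\phi)=v$. This $N$ is nonincreasing, and $\phi N=v^{1/3}(v\bar g)^{2/3}$ is nondecreasing. Since $d\phi\le\bar g^{1/3}dv$, we also have $\int N^3d\phi\le\int\bar g^{4/3}dv$. Thus~\eqref{eq:N} holds, and we use the law~\eqref{eq:law}.

Every $\delta$-solution has $\lVert\om-\ka(\R)\rVert\le(1+\Lambda)\delta$. Fix any $K\ge(1+\Lambda)/c_0$, and for small $\delta$ define $\epsilon$ by $w(\epsilon)=K\delta$. The solution is admissible whenever $\phi\ge\epsilon$. Consider the maximal intervals on which $\phi>\epsilon$, and call such an interval tall if $\phi$ exceeds $C_2\epsilon$ on it. By Lemma~\ref{lem:global}, each tall interval contributes at most $C_1$ to $\int\phi\,dt$, and each one that ends has length at least $c_1N(\epsilon)^3$. Therefore
\begin{equation}
\int_0^T\phi\,dt\le C_2\epsilon T+C_1\left(1+\frac{T}{c_1N(\epsilon)^3}\right).
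\label{eq:count}
\end{equation}
Now $\epsilon N(\epsilon)^3\le\int_0^\pi N^3$, and
\begin{equation*}
N(\epsilon)^3=\bar g(K\delta)\ge\frac{\bar g(\delta)}{K}\ge\frac1{K\gamma_1(\delta)} .
\end{equation*}
The coefficient of $T$ in~\eqref{eq:count} is thus at most $CK\gamma_1(\delta)$, which is below $\gamma(\delta)$ for small $\delta$. This proves~\eqref{eq:finite}.

Finally, a noise-free solution either stays at $\I$ or never reaches it, because $\ka$ is Lipschitz. In the second case it is admissible, so $\int_0^\infty\phi\,dt\le C_1$. Since $\phi$ is Lipschitz in time, $\phi\to0$.
\end{proof}

For a function that equals $\delta^{3/4}\log^a(1/\delta)$ near zero, \eqref{eq:test} holds exactly when $a>3/4$. Note that the law~\eqref{eq:law} is not Lyapunov stable, since a Lipschitz vector field on SO(3) has no globally asymptotically stable equilibrium~\cite{Bhat2000}. By Lemma~\ref{lem:loop}, every law with $E(0^+)=0$ admits flips under arbitrarily small perturbations.

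\section{Rate Loop with Finite Bandwidth}

The model~\eqref{eq:model} assumes, as does the hardware analysis in~\cite{Johnson2021}, that the flight control unit produces the commanded rate without lag. The upper bound does not need this assumption. Consider
\begin{equation}
\dot\R=\om^\wedge\R,\qquad\dot\om=k_\omega\big(\ka(\hat\R)+\mathbf d-\om\big),
\label{eq:lag}
\end{equation}
with $\hat\R$ and $\mathbf d$ as in~\eqref{eq:noise}.

\begin{theorem}
Let $\gamma$ be positive and nondecreasing and satisfy~\eqref{eq:test}, and let $\ka$ be the law constructed in Theorem~\ref{thm:main}. There are $k_0,\delta_1>0$ such that, for $k_\omega\ge k_0$ and $0<\delta\le\delta_1$, every solution of~\eqref{eq:lag} has long-run mean error at most $\gamma(\delta)$, whatever its initial attitude and angular velocity.
\end{theorem}
\begin{proof}
Let $\mathbf e=\om-\ka(\R)$ and $\mathcal V=\lVert\mathbf e\rVert-\frac{c_0}2w(\phi)$. By~\eqref{eq:N}, $w$ is 2-Lipschitz. Hence, almost everywhere,
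\begin{equation*}
\dot{\mathcal V}\le-k_\omega\lVert\mathbf e\rVert+k_\omega(1+\Lambda)\delta+(\Lambda+c_0)\lVert\om\rVert .
\end{equation*}
When $\mathcal V\ge0$, Lemma~\ref{lem:lip} gives $\lVert\om\rVert\le\lVert\mathbf e\rVert+Cw\le C_3\lVert\mathbf e\rVert$ for a constant $C_3$. With $k_0=2(\Lambda+c_0)C_3$, we get
\begin{equation*}
\dot{\mathcal V}\le-\frac{k_\omega}2\mathcal V+k_\omega(1+\Lambda)\delta\quad\text{when }\mathcal V\ge0 .
\end{equation*}
After a finite time, $\mathcal V\le3(1+\Lambda)\delta$. From then on the curve is admissible whenever $w(\phi)\ge K\delta$, where $K=6(1+\Lambda)/c_0$. The estimate~\eqref{eq:count} and the bound on its coefficient apply with this $K$.
\end{proof}

\section{Conclusion}

We have characterized the mean error bounds that bounded, time-invariant memoryless rate laws on SO(3) can achieve under small measurement errors and rate disturbances of size $\delta$. The worst-case mean error of the logarithmic law can be reduced from $\pi$ to nearly $\delta^{3/4}$ without switching logic, but never to $O(\delta^{3/4})$, and an integral test gives the exact boundary. Our construction gives up Lyapunov stability and has very large constants, so it shows what is possible and is not proposed for flight. The lower bound uses both kinds of perturbation and does not cover torque laws, which can also store information in the angular velocity. The corresponding exponent for those laws remains open.

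\end{document}
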